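# A Short Proof of the Generalized Extrapolation Principle and of the GAOR Characterization of H-Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a complex matrix $A$ with nonzero diagonal entries, Wang Xinmin gave six conditions on the generalized Jacobi (GJ) and generalized accelerated overrelaxation (GAOR) methods, each equivalent to $A$ being a nonsingular H-matrix. This paper gives a short, self-contained proof of that theorem, together with the extrapolation principle and the GAOR convergence theorem behind it, on the full parameter regions. The main tool is the elementary fact that a nonnegative matrix $K$ has spectral radius at least one exactly when $Kv\geqslant v$ for some nonzero $v\geqslant0$. Applied to the entrywise modulus of the iteration matrix, it replaces the Perron–Frobenius, regular splitting and Stein–Rosenberg theorems, and it treats the five parts of the GAOR region in one calculation.

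## 1. INTRODUCTION

The AOR and GAOR methods for $Ax=b$ are due to Hadjidimos [1, 2]. For a splitting $A=D-E-F$ with $D$ diagonal and nonsingular, and for real $\gamma$ and $\omega$, their iteration matrix is

$$L_{\gamma\omega}(D,E)=(D-\gamma E)^{-1}[(1-\omega)D+(\omega-\gamma)E+\omega F]=I-\omega(D-\gamma E)^{-1}A. \tag{1.1}$$

The choice $(\gamma,\omega)=(0,1)$ gives the GJ method. Neither $E$ nor $F$ is assumed triangular.

Relaxation methods for H-matrices were studied in [3] and [4], among other places. Wang [5] extended the extrapolation of [6] to a diagonal matrix of parameters, proved $\rho(|L_{\gamma\omega}|)<1$ on a hexagonal region, and arrived at the characterization of H-matrices in [5, Theorem 3.7], which we regard as the main theorem of that paper. His proof uses a scaling lemma obtained from the Perron–Frobenius theorem and the Frobenius normal form. It also uses the regular splitting theorem, a division of the hexagon into five cases, and a generalized Stein–Rosenberg theorem from another paper.

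Shorter arguments are known for related statements. The weighted maximum norm proof for SOR (see [7]) constructs a weight vector and then uses induction on the order of the updates. Eigenvalue arguments such as [8] and [9, Theorems 3.17 and 3.18] bound $\rho(L)$, but not the larger number $\rho(|L|)$. The argument closest to ours is the classical one in the style of Stein and Rosenberg [10], of which [9, Theorem 3.14] is a recent instance. It majorizes the inverse in (1.1) by a nonnegative inverse and examines a Perron vector of the resulting majorant of $L$. In [11, Proposition 3.2] moduli are taken before inverting, as they will be here, but a comparison matrix is then inverted.

Our simplification is to apply the Basic Lemma below to $|L|$ itself. If $v\leqslant |L|v$, then the vector $z=|L|v$ can replace $v$ in the equation defining $L$, and this contradicts the hypothesis at once. That proof needs no weight, no Perron vector and no estimate of an inverse. The theorems are Wang's and the Basic Lemma is classical; our contribution is the proof.

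Section 2 proves the extrapolation principle. Section 3 proves the GAOR convergence theorem and then the main theorem. The Appendix checks that Wang's five sets satisfy our single inequality.

NOTATION. Matrices are $n\times n$. Moduli and inequalities are entrywise, $\rho(X)$ is the spectral radius, and $e=(1,\dots,1)^T$. A *positive diagonal* matrix is a diagonal matrix with positive diagonal entries. A *test vector* is a vector $v\geqslant0$ with $v\ne0$. We use two standard facts: $\rho(X)$ is at most the largest row sum, and at most the largest column sum, of $|X|$; and if $\rho(X)<1$, then $X^m\to0$ and $(I-X)^{-1}=\sum_{m\geqslant0}X^m$.

The following lemma goes back to Collatz [12] and Wielandt [13].

**BASIC LEMMA.** *Let $K\geqslant0$ and $t>0$.*

(a) *$\rho(K)\geqslant t$ iff $Kv\geqslant tv$ for some test vector $v$.*

(b) *If $|X|\leqslant K$, then $\rho(X)\leqslant\rho(K)$.*

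*Proof.* If $Kv\geqslant tv$, then $(K/t)^mv\geqslant v$ for all $m$, so $\rho(K/t)\geqslant1$. If $|X|\leqslant K$ and $x$ is an eigenvector of $X$ for an eigenvalue of largest modulus, then $K|x|\geqslant\rho(X)|x|$. Taking $X=K$ completes (a), and then (b) follows from (a). ∎

## 2. GENERALIZED EXTRAPOLATION

For a complex matrix $T$ and $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_n)$, put

$$T_\Omega=I-\Omega+\Omega T,\qquad K_\Omega=|I-\Omega|+|\Omega T|.$$

By the Basic Lemma, $\rho(T_\Omega)\leqslant\rho(|T_\Omega|)\leqslant\rho(K_\Omega)$, so it is enough to study $K_\Omega$. In this section $\Omega$ is positive diagonal.

**THEOREM 2.1** [5, Theorem 2.1]. *If $\rho(|T|)<1$ and $\omega_i<2/[1+\rho(|T|)]$ for all $i$, then $\rho(K_\Omega)<1$.*

*Proof.* The hypothesis says that $t=\min\{1,\,2/\omega_1-1,\dots,2/\omega_n-1\}$ exceeds $\rho(|T|)$. If a test vector satisfied $K_\Omega v\geqslant v$, then

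$$(|T|v)_i\geqslant\frac{1-|1-\omega_i|}{\omega_i}\,v_i=\min\Big\{1,\frac2{\omega_i}-1\Big\}v_i\geqslant tv_i\qquad\forall i,$$

giving $\rho(|T|)\geqslant t$, a contradiction. ∎

**DEFINITION 2.1** [5]. Let $\rho(|T|)<1$. The set $S_T$ consists of those $\Omega$ for which there is a positive diagonal $Q$ such that the row sums $r_1,\dots,r_n$ of $Q^{-1}|T|Q$, or else its column sums $r_1,\dots,r_n$, satisfy

$$r_i<1\quad\text{and}\quad\omega_i<\frac{2}{1+r_i}\qquad\forall i. \tag{2.1}$$

This set depends only on $|T|$, up to positive diagonal similarity.

**THEOREM 2.2** [5, Theorems 2.2 and 2.7]. *$\rho(K_\Omega)<1$ iff $\rho(|T|)<1$ and $\Omega\in S_T$.*

*Proof.* Put

$$s_i=|1-\omega_i|+\omega_ir_i=\max\{1-\omega_i(1-r_i),\ \omega_i(1+r_i)-1\}.$$

Then (2.1) says exactly that all $s_i<1$. In the row case the $s_i$ are the row sums of $Q^{-1}K_\Omega Q$, and in the column case they are the column sums of $(\Omega Q)^{-1}K_\Omega(\Omega Q)$. Hence $\Omega\in S_T$ implies $\rho(K_\Omega)<1$.

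Conversely, let $\rho(K_\Omega)<1$ and take the usual weight $u=\sum_{m\geqslant0}K_\Omega^me\geqslant e$. Since $K_\Omega u=u-e$, all row sums of $Q^{-1}K_\Omega Q$ are less than one for $Q=\operatorname{diag}(u_1,\dots,u_n)$. Thus (2.1) holds, and in particular $\rho(|T|)\leqslant\max_ir_i<1$. ∎

REMARK. For irreducible $T$, [5, Theorem 2.3] uses a set $S_T^*\supset S_T$, which allows equality in (2.1) provided that both inequalities are strict for some index $j$. In fact $S_T^*=S_T$. To see this, transpose if necessary to obtain an irreducible $C\geqslant0$ with $\rho(C)=\rho(K_\Omega)$ and column sums $s_i\leqslant1$, $s_j<1$. If a test vector satisfies $Cv\geqslant v$, adding components forces $Cv=v$ and $v_j=0$. Then $c_{ik}=0$ whenever $v_i=0<v_k$, contradicting irreducibility. So $\rho(K_\Omega)<1$, and Theorem 2.2 gives $\Omega\in S_T$. This corrects the assertion $S_T^*\neq S_T$ in [5, Example 2.2].

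## 3. CONVERGENCE OF THE GJ AND GAOR METHODS

We begin with the estimate that covers the whole GAOR region.

**THEOREM 3.1.** *Let $A=D-E-F$ with $D$ diagonal and nonsingular, let $\gamma$ be real and $\omega>0$, and put*

$$\rho=\rho(|D^{-1}E|+|D^{-1}F|),\qquad w=\max\{1,\omega\},\qquad c=|\gamma|+|w-\gamma|.$$

*If*

$$w+c\rho<2, \tag{3.1}$$

*then $D-\gamma E$ is nonsingular and $\rho(L_{\gamma\omega})\leqslant\rho(|L_{\gamma\omega}|)<1$.*

*Proof.* After multiplying on the left by $D^{-1}$, we may assume $D=I$. Put $P=|E|+|F|$. Since $\rho(\gamma E)\leqslant c\rho<1$, the matrix $I-\gamma E$ is nonsingular. By (1.1), $L=L_{\gamma w}$ satisfies

$$L=(1-w)I+(w-\gamma)E+wF+\gamma EL, \tag{3.2}$$

and $L_{\gamma\omega}=(1-\theta)I+\theta L$ with $\theta=\omega/w\in(0,1]$.

Suppose that $\rho(|L_{\gamma\omega}|)\geqslant1$. Then some test vector satisfies $v\leqslant|L_{\gamma\omega}|v\leqslant(1-\theta)v+\theta|L|v$, so that

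$$z:=|L|v\geqslant v.$$

Take moduli in (3.2), multiply by $v$, and use $v\leqslant z$ and $1\leqslant w\leqslant c$:

$$z\leqslant(w-1)v+|w-\gamma|\,|E|v+w|F|v+|\gamma|\,|E|z\leqslant(w-1)z+cPz.$$

Thus $cPz\geqslant(2-w)z$ for the test vector $z$, where $2-w>0$. The Basic Lemma gives $c\rho\geqslant2-w$, contradicting (3.1). ∎

REMARK. Passing from $\omega$ to $w$ is the ordinary extrapolation of [6], which [5] also uses for one of its five cases.

From now on $A$ is a complex matrix with nonzero diagonal entries, as in [5, Section 3]. Write $A=D_A-B_A$ with $D_A=\operatorname{diag}A$, and put $J=D_A^{-1}B_A$. Then $A$ is a *nonsingular H-matrix* when $\rho(|J|)<1$. An *L-matrix* is a real matrix with positive diagonal and nonpositive off-diagonal entries.

Let $\mathcal C(A)$ be the set of all $\tilde A$ with $|\tilde A|=Q^{-1}|A|Q$ for some positive diagonal $Q$. This is the set $\Omega(\Lambda(A))$ of [5], and it contains the L-matrix $|D_A|-|B_A|$. For $\tilde A\in\mathcal C(A)$ and a nonsingular diagonal $\Omega$, put

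$$\tilde J=D_{\tilde A}^{-1}B_{\tilde A},\qquad\tilde D=\Omega^{-1}D_{\tilde A},\qquad\tilde B=\tilde D-\tilde A.$$

Thus choosing $\Omega$ is the same as choosing $\tilde D$, and the GJ matrix is $\tilde D^{-1}\tilde B=I-\Omega+\Omega\tilde J$. Let $K_\Omega$ be formed with $T=J$. Since $|\tilde J|=Q^{-1}|J|Q$ and $\tilde J$ has zero diagonal,

$$|\tilde D^{-1}\tilde B|=|I-\Omega|+|\tilde D^{-1}B_{\tilde A}|=Q^{-1}K_\Omega Q. \tag{3.3}$$

Also $S_{\tilde J}=S_J$ whenever these sets are defined.

**DEFINITION 3.1** [5]. For $0\leqslant\rho<1$, let $\gamma_-=-(1-\rho)/(2\rho)$ and $\gamma_+=(1+\rho)/(2\rho)$, with $\gamma_\pm=\pm\infty$ if $\rho=0$. The region $S(\rho)$ is the union of the following sets of pairs $(\gamma,\omega)$:

$$\begin{aligned}
S_0&:\quad\gamma_-<\gamma<0,\quad0<\omega<2(1+\rho\gamma)/(1+\rho);\\
S_1&:\quad0\leqslant\gamma<2/(1+\rho),\quad0<\omega<2/(1+\rho);\\
S_2&:\quad1\leqslant\omega\leqslant\gamma,\quad0<\rho(2\gamma-\omega)/(2-\omega)<1;\\
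S_3&:\quad0<\omega\leqslant\gamma,\quad\omega\leqslant1,\quad\rho(2\gamma-\omega)<\omega;\\
S_4&:\quad0\leqslant\gamma<\gamma_+,\quad0<\omega\leqslant\rho(2\gamma-\omega).
\end{aligned}$$

**COROLLARY 3.1.1** [5, Basic Theorem B]. *Let $\rho=\rho(K_\Omega)<1$, let $\tilde A\in\mathcal C(A)$, and let $\tilde B=\tilde E+\tilde F$ with $|\tilde B|=|\tilde E|+|\tilde F|$. Then for every $(\gamma,\omega)\in S(\rho)$,*

$$\rho\big(L_{\gamma\omega}(\tilde D,\tilde E)\big)\leqslant\rho\big(|L_{\gamma\omega}(\tilde D,\tilde E)|\big)<1.$$

*Proof.* By (3.3), the matrix $|\tilde D^{-1}\tilde E|+|\tilde D^{-1}\tilde F|=|\tilde D^{-1}\tilde B|$ has spectral radius $\rho$. Every point of $S(\rho)$ satisfies (3.1) (see the Appendix), so Theorem 3.1 applies. ∎

REMARK. Section 2 gives $\rho(K_\Omega)<1$ under the hypotheses of each of Theorems 3.1–3.3 of [5]. Hence (3.3) and the corollary yield the convergence assertions of Theorems 3.1–3.6 there.

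The main theorem needs one convention. In [5], $S_J$ is defined only for $\rho(|J|)<1$, and $S(\rho)$ only for $\rho<1$. They then contain $I$ (by Theorem 2.2) and $(0,1)$, respectively. So that no condition below holds vacuously, we put $S_J=\{I\}$ when $\rho(|J|)\geqslant1$, and $S(\rho)=\{(0,1)\}$ when $\rho\geqslant1$. If instead (ii), (iv) and (vi) are read as asserting that $S_J$ is defined, they contain (i), and the theorem remains true.

**THEOREM 3.2** [5, Theorem 3.7]. *For a complex matrix $A$ with nonzero diagonal entries, the following are equivalent:*

(i) *$A$ is a nonsingular H-matrix;*

(ii) *$\rho(\tilde D^{-1}\tilde B)\leqslant\rho(|I-\Omega|+|\tilde D^{-1}B_{\tilde A}|)<1$ for all $\tilde A\in\mathcal C(A)$ and all $\Omega\in S_J$;*

(iii) *the inequalities in* (ii) *hold for some $\tilde A\in\mathcal C(A)$ and some positive diagonal $\Omega$ (and any such $\Omega$ belongs to $S_J$);*

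(iv) *$\rho(\tilde D^{-1}\tilde B)<1$ for all $\tilde A\in\mathcal C(A)$ and all $\Omega\in S_J$;*

(v) *$\rho(\tilde D^{-1}\tilde B)<1$ for some L-matrix $\tilde A\in\mathcal C(A)$ and some positive diagonal $\Omega\leqslant I$;*

(vi) *$\rho(|\tilde D^{-1}\tilde E|)<1$ and $\rho(L_{\gamma\omega}(\tilde D,\tilde E))<1$ for all $\tilde A\in\mathcal C(A)$, all $\Omega\in S_J$, all decompositions $\tilde B=\tilde E+\tilde F$ with $|\tilde B|=|\tilde E|+|\tilde F|$, and all $(\gamma,\omega)\in S(\rho(K_\Omega))$;*

(vii) *$\rho(\tilde D^{-1}\tilde E)<1$ and $\rho(L_{\gamma\omega}(\tilde D,\tilde E))<1$ for some L-matrix $\tilde A\in\mathcal C(A)$, some positive diagonal $\Omega\leqslant I$, some decomposition $\tilde B=\tilde E+\tilde F$ with $\tilde E,\tilde F\geqslant0$, and some $\gamma\in[0,1]$, $\omega\in(0,1]$.*

*Proof.* Assume (i). For $\Omega\in S_J$, Theorem 2.2 gives $\rho(K_\Omega)<1$. Then (3.3) gives (ii), and Corollary 3.1.1 together with $|\tilde D^{-1}\tilde E|\leqslant|\tilde D^{-1}\tilde B|$ gives (vi).

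The inequalities in (iii) imply $\rho(K_\Omega)<1$ by (3.3). By Theorem 2.2 they therefore imply both (i) and $\Omega\in S_J$.

The implications (ii)⇒(iii), (ii)⇒(iv)⇒(v)⇒(vii) and (vi)⇒(vii) are specializations. Wherever a choice is to be made, take $\tilde A=|D_A|-|B_A|$, $\Omega=I$, $\tilde E=0$ and $(\gamma,\omega)=(0,1)$. In (v)⇒(vii), note that $\tilde F=\tilde B=(\Omega^{-1}-I)D_{\tilde A}+B_{\tilde A}\geqslant0$.

It remains to prove (vii)⇒(i). The matrices $E=\tilde D^{-1}\tilde E$, $F=\tilde D^{-1}\tilde F$ and $R=(I-\gamma E)^{-1}=\sum_{m\geqslant0}(\gamma E)^m$ are nonnegative. By (1.1),

$$L_{\gamma\omega}=I+\omega R\,\Omega(\tilde J-I)=(1-\omega)I+\omega R[(1-\gamma)E+F]\geqslant0.$$

If (i) fails, the nonnegative matrix $\tilde J=Q^{-1}|J|Q$ has a test vector with $\tilde Jv\geqslant v$. The first expression for $L_{\gamma\omega}$ then gives $L_{\gamma\omega}v\geqslant v$. Hence $\rho(L_{\gamma\omega})\geqslant1$, contradicting (vii). ∎

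## APPENDIX

**LEMMA.** *For $0\leqslant\rho<1$, every $(\gamma,\omega)\in S(\rho)$ satisfies* (3.1).

*Proof.* Note that $c=\max\{w,|2\gamma-w|\}$.

Let $\omega\leqslant1$. Then (3.1) reads $\gamma_-<\gamma<\gamma_+$, which is immediate on $S_0$ and $S_4$. On the other sets $\gamma\geqslant0$, so we need only $2\gamma\rho<1+\rho$. On $S_1$ we have $2\gamma\rho\leqslant4\rho/(1+\rho)<1+\rho$. On $S_3$ we have $2\gamma\rho<\omega(1+\rho)\leqslant1+\rho$. The points of $S_2$ with $\omega=1$ lie in $S_3$.

Let $\omega>1$. This excludes $S_3$, and also $S_4$, where $\omega(1+\rho)\leqslant2\gamma\rho<1+\rho$. On $S_0$ we have $c=\omega-2\gamma$, and on $S_2$ we have $c=2\gamma-\omega$. In both cases (3.1) is a rearrangement of the last defining inequality. On $S_1$ we have $\omega+c\rho\leqslant(1+\rho)\max\{\gamma,\omega\}<2$. ∎
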